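\documentclass[11pt]{article}

\usepackage{amsmath,amssymb,amsthm,mathrsfs}
\usepackage[margin=1in]{geometry}
\usepackage[colorlinks=true]{hyperref}

\numberwithin{equation}{section}
\newtheorem{theorem}{Theorem}
\newtheorem{lemma}{Lemma}[section]
\theoremstyle{definition}
\newtheorem{remark}{Remark}[section]

\def\<{\langle}
\def\>{\rangle}
\def\E{{\mathbb E}}
\def\hE{\widehat{\mathbb E}}
\def\R{{\mathbb R}}
\def\S{{\mathbb S}}
\def\sT{{\sf T}}
\def\de{{\rm d}}
\def\eps{\varepsilon}
\def\hphi{\widehat{\varphi}}
\def\cR{\mathscr{R}}
\def\hR{\widehat{\mathscr{R}}_n}
\def\oR{\overline{\mathscr{R}}}
\def\Lip{{\rm Lip}}
\def\op{{\rm op}}
\def\mf{{\rm mf}}
\def\Err{{\rm Err}}
\def\ba{{\boldsymbol a}}
\def\bb{{\boldsymbol b}}
\def\bg{{\boldsymbol g}}
\def\bu{{\boldsymbol u}}
\def\bv{{\boldsymbol v}}
\def\bw{{\boldsymbol w}}
\def\bx{{\boldsymbol x}}
\def\bz{{\boldsymbol z}}
\def\bP{{\boldsymbol P}}
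\def\bU{{\boldsymbol U}}
\def\bW{{\boldsymbol W}}
\def\bZ{{\boldsymbol Z}}
\def\id{{\boldsymbol I}}
\def\bth{{\boldsymbol\theta}}
\def\oth{\overline{\boldsymbol\theta}}
\def\obw{\overline{\boldsymbol w}}
\def\tbw{\tilde{\boldsymbol w}}

\title{Mean Field Learning before Overfitting\\ in Large Two-Layer Networks: A Short Proof}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}

\maketitle

\begin{abstract}
Large two-layer networks trained by gradient flow learn features well before they fit the noise.
Montanari and Urbani support this picture with two theorems: a bound on the generalization error
along the flow, and an approximation of the flow by low-dimensional mean field equations.
We give a short, self-contained proof of both. It views the mean field equations as the gradient flow
of the same finite network, averaged over the input directions that the labels ignore. This yields:
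$(i)$~A bound on all finite-width and finite-dimension effects from one use of the Poincar\'e inequality;
$(ii)$~A single comparison of two flows in place of three, with no equations for the overlaps between neurons;
$(iii)$~Longer time horizons in both theorems.
We also show that the printed statements need a correction in two extreme regimes.
\end{abstract}

\tableofcontents

\section{Introduction}\label{sec:intro}

A network with more parameters than samples can fit noise. Whether it generalizes therefore depends on
where the training algorithm has taken it by the time it is stopped.
Using dynamical mean field theory, Montanari and Urbani \cite{MU25} predicted that in wide two-layer
networks learning and overfitting occur on well separated timescales.
Most of their analysis is heuristic. Its rigorous part consists of Theorems 1 and 2 of that paper
(also referred to there as Theorems 3.1 and 3.2), and our purpose is to give them a simpler proof.

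The model is
\begin{equation}\label{eq:model}
f_{\bth}(\bx)=\frac1m\sum_{i=1}^m a_i\,\sigma(\<\bw_i,\bx\>)\,,\qquad
\bth=(\bth_i)_{i\le m}\,,\quad \bth_i=(a_i,\bw_i)\in\R\times\S^{d-1}\,.
\end{equation}
The data are $n\ge d$ independent copies of a pair $(\bx,y)$ drawn from a $k$-index model,
\begin{equation}
\bx\sim{\sf N}(0,\id_d)\,,\qquad y=\varphi(\bU^{\sT}\bx)+\eps\,,\qquad \eps\sim{\sf N}(0,\tau^2)\,,
\end{equation}
where $\bU\in\R^{d\times k}$ has orthonormal columns and $\eps$ is independent of $\bx$.
We write $\E$ for the expectation over a fresh pair and $\hE$ for the average over the sample.
The test and train errors are $\cR(\bth)=\frac12\E(y-f_{\bth})^2$ and $\hR(\bth)=\frac12\hE(y-f_{\bth})^2$.
Training is by gradient flow (GF),
\begin{equation}\label{eq:GF}
\dot\bth(t)=-m\,\bP_{\bth}\nabla\hR(\bth(t))\,,
\end{equation}
with $\bP_{\bth}$ the projection onto the tangent space of $(\R\times\S^{d-1})^m$.
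Our $t$ is the rescaled time $\hat t$ of \cite{MU25}.

The complexity of the model \eqref{eq:model} is controlled by the size of the second layer,
whatever the width \cite{Bar96}. These weights are of order one initially, but they can grow.
\begin{itemize}
\item[{\sf Q1.}] For how long do train and test error remain close?
\end{itemize}
Infinitely wide networks obey a mean field dynamics \cite{MMN18,CB18}, which for data with latent
structure reduces to a few coordinates per neuron \cite{ABM22,HC22,ASKL23,BMZ24}.
\begin{itemize}
\item[{\sf Q2.}] For how long do the reduced equations describe GF at finite $m,d,n$?
\end{itemize}
The answer to {\sf Q2} in \cite{MU25}, which is the only proof of that theorem we know of, passes through four
dynamical systems. First, GF is compared with the gradient flow of $\cR$. The remaining two comparisons are
quoted from Berthier, Montanari and Zhou \cite[Corollary 1, Proposition 3]{BMZ24}. These authors
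write a closed system that includes all the overlaps $\<\bw_i,\bw_j\>$, control its dependence
on the initial condition, and then eliminate the overlaps.
\begin{itemize}
\item[{\sf Q3.}] Is it necessary to follow these $\Theta(m^2)$ overlaps?
\end{itemize}

Section \ref{sec:main} states the results, describes the argument and its sources, and recovers the
statements of \cite{MU25}. Section \ref{sec:disc} returns to the three questions.
Complete proofs are in the appendices.

\section{Main results: Generalization and mean field dynamics}\label{sec:main}

For a collection $\bu=(\bu_i)_{i\le m}$ of scalars or vectors, let
$\|\bu\|_m:=(m^{-1}\sum_{i}\|\bu_i\|^2)^{1/2}$ be its root mean square.
In particular $\|\ba\|_1/m\le\|\ba\|_m\le\|\ba\|_\infty$.
The first theorem holds for any initialization of the first layer.

\begin{theorem}\label{thm:gen}
Assume $\|\sigma\|_\infty,\|\sigma\|_{\Lip},\|\varphi\|_{\Lip}\le L$ and $\|\ba(0)\|_\infty\le a_0$, with $a_0\ge1$.
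Set $B:=\tau+|\E y|+a_0L$. There is a universal constant $C$ such that, with probability at least $1-3e^{-d}$,
for all $t\ge0$,
\begin{align}
&\|\ba(t)\|_\infty\le a_0+CLB\,t\,,\qquad \|\ba(t)\|_m\le a_0+CB\sqrt t\,,\label{eq:growth}\\
&\big|\cR(\bth(t))-\hR(\bth(t))\big|\le C\big(B+L\|\ba(t)\|_m\big)^2\sqrt{\frac dn}\,.\label{eq:gap}
\end{align}
\end{theorem}

To state the second theorem, write $\sigma_{\bw}:=\sigma(\<\bw,\bx\>)$. Let $h$ and $\hphi$ be the
dimension-independent functions such that, for unit vectors $\bw,\tbw$,
\[
\E[\sigma_{\bw}\sigma_{\tbw}]=h(\<\bw,\tbw\>)\,,\qquad \E[y\,\sigma_{\bw}]=\hphi(\bU^{\sT}\bw)\,.
\]
The mean field equations, started from $a_i^{\mf}(0)=a_i(0)$ and $\bv_i^{\mf}(0)=0\in\R^k$, are
\begin{equation}\label{eq:MF}
\begin{split}
\dot a_i^{\mf}&=\hphi(\bv^{\mf}_i)-\frac1m\sum_{j=1}^m a_j^{\mf}\,h(\<\bv_i^{\mf},\bv_j^{\mf}\>)\,,\qquad
\dot\bv_i^{\mf}=\bg_i-\<\bv_i^{\mf},\bg_i\>\bv_i^{\mf}\,,\\
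\bg_i&:=a_i^{\mf}\Big(\nabla\hphi(\bv_i^{\mf})-\frac1m\sum_{j=1}^m a_j^{\mf}\,h'(\<\bv_i^{\mf},\bv_j^{\mf}\>)\,\bv_j^{\mf}\Big)\,.
\end{split}
\end{equation}
They predict the test error $e_{\rm ts}(t):=\mathscr{E}(\ba^{\mf}(t),\bv^{\mf}(t))$, where\footnote{The
term $\tau^2/2$ appears in \cite[Appendix G]{MU25} but is left out of the display in Section 3 of that paper.}
\begin{equation}\label{eq:E}
\mathscr{E}(\ba,\bv):=\frac{\tau^2+\|\varphi\|_{L^2}^2}{2}-\frac1m\sum_{i=1}^m a_i\hphi(\bv_i)
+\frac1{2m^2}\sum_{i,j=1}^m a_ia_j\,h(\<\bv_i,\bv_j\>)\,.
\end{equation}
We measure the accuracy of these predictions by
\[
\Err(t):=\frac1m\sum_{i=1}^m\Big(|a_i(t)-a_i^{\mf}(t)|+\|\bU^{\sT}\bw_i(t)-\bv_i^{\mf}(t)\|\Big)
+\big|\cR(\bth(t))-e_{\rm ts}(t)\big|\,.
\]

\begin{theorem}\label{thm:mf}
Assume that $\|\sigma\|_\infty$, $\|\sigma'\|_\infty$, $\|\sigma'\|_{\Lip}$, $\|\varphi\|_\infty$, $\|\varphi\|_{\Lip}$ and
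$\|\ba(0)\|_\infty$ are at most $L$, and that the $\bw_i(0)$ are independent and uniform on $\S^{d-1}$.
There are constants $c,C>0$ depending only on $L,\tau,k$ such that, with probability at least $1-2e^{-cd}$,
for all $t\ge0$,
\begin{equation}\label{eq:main}
\Err(t)\le C\,e^{Ct^2}\,\eta\,,\qquad \eta:=\Big(\frac1m\vee\frac1d\vee\frac dn\Big)^{1/2}.
\end{equation}
\end{theorem}

\subsection{Technique}

Let $\Pi:=\E[\,\cdot\,|\,\bU^{\sT}\bx]$ be the average over the input directions that the label ignores,
and define the \emph{averaged risk}
\begin{equation}\label{eq:oR}
\oR(\bth):=\frac12\,\E\big(y-\Pi f_{\bth}\big)^2\,.
\end{equation}
The proof of Theorem \ref{thm:mf} has three steps.

\medskip
\noindent\emph{Step 1:} The averaged risk is exactly $\mathscr{E}$, evaluated at $\bv_i=\bU^{\sT}\bw_i$.
Hence \eqref{eq:MF} lifts to a gradient flow $\oth(t)$ of $\oR$, which lives in the same space as $\bth(t)$.
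Along this flow, the part of neuron $i$ orthogonal to $\bU$ keeps its initial direction $\bz_i$.

\medskip
\noindent\emph{Step 2:} By the Poincar\'e inequality, $f_{\oth}-\Pi f_{\oth}$ is controlled at all times by
the operator norm of one fixed random matrix, namely $(\bz_1,\dots,\bz_m)$.

\medskip
\noindent\emph{Step 3:} We subtract the equations for $\bth$ and $\oth$ and apply Gr\"onwall's inequality.
The sampling error is bounded by the same uniform law of large numbers that gives Theorem \ref{thm:gen}.

\medskip
Each ingredient has precedents. From \cite{MU25} we keep the linear bound on $\|\ba\|_\infty$, and the use of
uniform convergence over pairs of neurons to control the sampling error. Comparison with ideal particles
is the usual tool of mean field theory \cite{MMN18,MMM19}.
At infinite width, the reduced dynamics is written as a gradient flow for Gaussian-smoothed neurons in \cite{ABM22},
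and the rotational symmetry behind Step 1 is exploited in \cite{HC22,ASKL23,MHD23,BMZ24}.
The Poincar\'e bound for a conditional expectation comes from the study of active subspaces \cite{CDW14,ZCPM20}.
That energy dissipation limits the growth of the weights was used in \cite{WE20}, and
Lemma \ref{lem:chain} is classical chaining \cite{Dud67}.
Our contribution is to combine Steps 1 and 2 at finite width, which removes the intermediate dynamics.

\subsection{Recovering the original statements}

\begin{remark}\label{rem:one}
Theorem 1 of \cite{MU25} also assumes $|\varphi(0)|\le L$, $n\ge m$, and a first layer initialized independently of the data.
With $a_1=C_0L(\tau+\sqrt k+a_0L)$, it asserts that (with high probability)
\begin{equation}\label{eq:MU1}
\|\ba(t)\|_\infty\le a_0+a_1t\,,\qquad
\big|\cR(\bth(t))-\hR(\bth(t))\big|\le C_1\big(L^2(a_0+a_1t)^2+\tau^2\big)\sqrt{d/n}\,.
\end{equation}
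This follows from Theorem \ref{thm:gen} and $\|\ba\|_m\le\|\ba\|_\infty$.
Indeed, if $\varphi$ is centered as in \cite[Appendix B]{MU25}, or more generally if $|\E y|\le L$,
then $B\le\tau+2a_0L$, and \eqref{eq:MU1} holds with universal $C_0,C_1$.
For any other $\varphi$ we have $|\E y|\le L(1+\sqrt k)$, and \eqref{eq:MU1} holds with $C_0,C_1$ depending only on $k$.
In this last case \eqref{eq:MU1} is false with universal constants as $k\to\infty$; see Appendix \ref{app:ex}.
\end{remark}

\begin{remark}\label{rem:two}
Theorem 2 of \cite{MU25} asserts that, for each $\delta>0$ and suitable constants depending on $L,\tau,\delta,k$,
with probability at least $1-2e^{-cd}$,
\begin{equation}\label{eq:MU2}
\Err(t)\le C\Big(\frac1m\vee\frac1d\vee\frac dn\Big)^{1/2-\delta}
\qquad\text{for all }\ t\le T_{\rm lb}:=c_0(\log m)^{1/3}\wedge(\log n/d)^{1/3}.
\end{equation}
Let $N:=m\wedge(n/d)$, so that $\eta^{-2}=N\wedge d$, and take $c_0\le1$.
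For $t\le T_{\rm lb}$ we have $Ct^2\le C(\log N)^{2/3}\le\delta\log N+C_\delta$. Thus Theorem \ref{thm:mf} gives, for all $m,d,n$,
\begin{equation}\label{eq:allregimes}
\sup_{t\le T_{\rm lb}}\Err(t)\le C_\delta\,N^{\delta}\,\eta\,.
\end{equation}
If $N\le d$, this is \eqref{eq:MU2}. If $N>d$, take $c_0$ small enough that $e^{Ct^2}\le d^{\delta}$ for $t\le c_0\sqrt{\log d}$.
In every case, \emph{the bound in \eqref{eq:MU2} holds up to time $T_{\rm lb}\wedge c_0\sqrt{\log d}$.}

The extra cap is inactive unless both $m$ and $n/d$ exceed $\exp\{c_0^3(\log d)^{3/2}\}$, which is superpolynomial in $d$.
Some cap is necessary: Appendix \ref{app:ex} shows that \eqref{eq:MU2} is false when $m,n\to\infty$ at fixed large $d$.
What the lemmas of \cite[Appendix J]{MU25} give is the bound
$Cm^{\delta}(m^{-1/2}+d^{-1/2})+C(d/n)^{1/2-\delta}$, and \eqref{eq:allregimes} implies this with no restriction.
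\end{remark}

\section{Discussion}\label{sec:disc}

We return to the questions of Section \ref{sec:intro}, regarding $L,\tau,k,a_0$ and $\E y$ as fixed.

\medskip
\noindent{\bf Onset of overfitting} ({\sf Q1}).
Inserting the second bound of \eqref{eq:growth} in \eqref{eq:gap} gives a generalization error of order
$(1+t)\sqrt{d/n}$. There is thus no overfitting for $t=o((n/d)^{1/2})$, compared with $t=o((n/d)^{1/4})$ in \cite{MU25}.
The timescale $t\asymp n/d$ predicted there, at fixed $n/md$, is not reached by our argument.

\medskip
\noindent{\bf Validity of mean field theory} ({\sf Q2}).
At bounded times the error is $O(\eta)$, with no loss in the exponent. It stays polynomially small in $\eta$ up to times of order
$(\log 1/\eta)^{1/2}$, where the exponent was $1/3$ before.
Longer horizons are available under additional assumptions; see \cite{GB26} for a comparison with the
infinite-width network when the loss decays quickly.

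\medskip
\noindent{\bf The role of overlaps} ({\sf Q3}).
The overlaps need not be followed. They affect the comparison only through the function $f_{\oth}-\Pi f_{\oth}$,
and this has to be estimated only along the mean field flow, where the orthogonal directions do not move.
Lemmas \ref{lem:lift} and \ref{lem:poinc} therefore replace both results quoted from \cite{BMZ24}.
The gradient flow of $\cR$ and the stopping time of \cite{MU25} are no longer needed either.

\appendix

\section{Setting}

Written neuron by neuron, the flow \eqref{eq:GF} is\footnote{If $\sigma$ is only Lipschitz, a solution is an absolutely continuous
curve satisfying \eqref{eq:GFb} for almost every $t$, with any value in $[-L,L]$ given to $\sigma'$ where it is undefined.
The chain rule then holds for almost every $t$, since an absolutely continuous function has zero derivative almost everywhere on the preimage of a null set.}
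\begin{equation}\label{eq:GFb}
\dot\bth_i=\hE\big[(y-f_{\bth})\,\bb(\bth_i)\big]\,,\qquad
\bb(a,\bw):=\Big(\sigma_{\bw}\,,\ a\,\sigma'(\<\bw,\bx\>)(\id_d-\bw\bw^{\sT})\bx\Big)\in\R^{1+d}\,.
\end{equation}
Let $\kappa:=\sqrt{n/d}\ge1$. For functions $X$ of $(\bx,\eps)$ we use the sub-Gaussian norm, and a norm that encodes
Bernstein's moment condition:
\[
\|X\|_{\psi_2}:=\sup_{p\ge1}\frac{\|X\|_{L^p}}{\sqrt p}\,,\qquad
\|X\|_*:=\sup_{p=2,3,\dots}\Big(\frac{\E|X|^p}{p!\,\kappa^{p-2}}\Big)^{1/p}.
\]
Both are monotone in $|X|$. By Cauchy--Schwarz and $p!\ge(p/e)^p$,
\begin{equation}\label{eq:prod}
\|XY\|_*\le 2e\,\|X\|_{\psi_2}\|Y\|_{\psi_2}\,.
\end{equation}
We rely on three textbook facts, in which $C$ is universal.
\begin{itemize}
\item[{\sf F1.}] \emph{Bernstein's inequality} \cite[Theorem 2.10]{BLM13}. For $u\ge1$, with probability at least $1-2e^{-ud}$,
\[
|(\hE-\E)X|\le\|X\|_*\Big(2\sqrt{\frac{ud}{n}}+\frac{\kappa ud}{n}\Big)\le3u\,\|X\|_*\sqrt{\frac dn}\,.
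\]
\item[{\sf F2.}] \emph{Gaussian Poincar\'e and concentration inequalities} \cite[Theorems 3.20, 5.6]{BLM13}.
A Lipschitz function $F$ of a standard Gaussian vector satisfies ${\rm Var}(F)\le\E\|\nabla F\|^2$ and
$\|F-\E F\|_{\psi_2}\le C\|F\|_{\Lip}$.
\item[{\sf F3.}] \emph{Norm of a random matrix} \cite[Theorems 3.4.6, 4.6.1]{Ver18}.
If $\bZ$ has $m$ independent columns uniform on $\S^{p-1}$, then
$\|\bZ\|_{\op}\le C(1+(\sqrt m+u)/\sqrt p)$ with probability at least $1-2e^{-u^2}$.
\end{itemize}

\section{Proof of Theorem \ref{thm:gen}}

In this appendix $C$ denotes a universal constant that may vary between occurrences.

\begin{lemma}\label{lem:energy}
Let $F$ be $\hR$ or $\oR$, let $\dot\bth=-m\bP_{\bth}\nabla F(\bth)$, and put $F_0:=F(\bth(0))$. Then
\[
F(\bth(t))\le F_0\,,\qquad \|\ba(t)-\ba(0)\|_m\le\sqrt{F_0\,t}\,,\qquad \|\ba(t)-\ba(0)\|_\infty\le L\sqrt{2F_0}\;t\,.
\]
\end{lemma}
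\begin{proof}
We have $\frac{\de}{\de t}F(\bth)=-\|\dot\bth\|_m^2$. This gives the first bound, and also $\int_0^t\|\dot\bth\|_m^2\le F_0$,
from which the second follows by Cauchy--Schwarz. Finally, $\dot a_i$ is the inner product of the residual, whose norm is $\sqrt{2F}$,
with a function bounded by $L$.
\end{proof}

Equip $S:=(\S^{d-1})^3$ with the distance $|\xi-\xi'|$ given by the largest of the three Euclidean distances.
Call a family $(X_\xi)_{\xi\in S}$ of functions of $(\bx,\eps)$ \emph{$K$-regular} if it is pointwise continuous in $\xi$ and
\[
\|X_\xi\|_*\le K\,,\qquad\|X_\xi-X_{\xi'}\|_*\le K|\xi-\xi'|\,.
\]
The family need not depend on all three components of $\xi=(\bw,\tbw,\bu)$.

\begin{lemma}\label{lem:chain}
A $K$-regular family satisfies $\sup_\xi|(\hE-\E)X_\xi|\le CK\sqrt{d/n}$ with probability at least $1-e^{-d}$.
\end{lemma}
\begin{proof}
For $j\ge0$ take a $2^{-j}$-net of $S$ with at most $(3\cdot2^j)^{3d}$ points, and let $\xi_j$ be a point of this net closest to $\xi$. Then
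\[
X_\xi=X_{\xi_0}+\sum_{j\ge1}(X_{\xi_j}-X_{\xi_{j-1}})\,,
\]
both pointwise and in $L^2$. As $\xi$ varies, the term of index $j\ge0$ ranges over at most
$(3\cdot2^j)^{6d}\le e^{7(j+1)d}$ functions, each with $\|\cdot\|_*\le3\cdot2^{-j}K$.
Apply {\sf F1} to each of them with $u=9(j+1)$. Outside an event of probability
$\sum_{j\ge0}2e^{-2(j+1)d}\le e^{-d}$, the supremum is at most $81K\sqrt{d/n}\,\sum_{j\ge0}(j+1)2^{-j}$.
\end{proof}

\begin{proof}[Proof of Theorem \ref{thm:gen}]
By {\sf F2}, $\|y\|_{\psi_2}\le CB$. Also $|\sigma_{\bw}|\le L$ and $|\sigma_{\bw}-\sigma_{\bw'}|\le L|\<\bw-\bw',\bx\>|$.
By \eqref{eq:prod}, the three families
\begin{equation}\label{eq:fam}
y^2\,,\qquad y\,\sigma_{\bw}\,,\qquad\sigma_{\bw}\sigma_{\tbw}
\end{equation}
are therefore regular, with constants $CB^2$, $CBL$ and $CL^2$. Apply Lemma \ref{lem:chain} to them and expand $(y-f_{\bth})^2$.
With probability at least $1-3e^{-d}$, this gives
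\[
|\cR(\bth)-\hR(\bth)|\le C\big(B+L\|\ba\|_1/m\big)^2\sqrt{d/n}\qquad\text{for all }\bth\,,
\]
which proves \eqref{eq:gap}. Since $n\ge d$, it also gives $\hR(\bth(0))\le\cR(\bth(0))+CB^2\le CB^2$.
Now \eqref{eq:growth} follows from Lemma \ref{lem:energy}.
\end{proof}

\section{Proof of Theorem \ref{thm:mf}}

From here on $C$ may depend on $L,\tau,k$. If $c$ is small, the bound $1-2e^{-cd}$ is vacuous unless $d$ is large.
We may thus assume $d>k$, and it suffices to prove \eqref{eq:main} with probability $1-Ce^{-d}$.

Let $\bP^\perp:=\id_d-\bU\bU^{\sT}$ and $\bz_i:=\bP^\perp\bw_i(0)/\|\bP^\perp\bw_i(0)\|$.
We lift the solution of \eqref{eq:MF} to a network $\oth(t)$ by setting
\begin{equation}\label{eq:lift}
\oth_i:=(a_i^{\mf},\obw_i)\,,\qquad\obw_i:=\bU\bv_i^{\mf}+\rho_i\bz_i\,,\qquad\rho_i:=\big(1-\|\bv_i^{\mf}\|^2\big)^{1/2}.
\end{equation}

\begin{lemma}\label{lem:lift}
The curve $\oth(t)$ is defined for all $t\ge0$, and satisfies
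\begin{equation}\label{eq:oGF}
\frac{\de\oth_i}{\de t}=\E\big[(y-\Pi f_{\oth})\,\bb(\oth_i)\big]\,,\qquad
\oR(\oth(t))=e_{\rm ts}(t)\le C\,,\qquad\|\ba^{\mf}(t)\|_m\le C\sqrt{1+t}\,.
\end{equation}
\end{lemma}
\begin{proof}
Fix any $\bth$ and put $\bv_i=\bU^{\sT}\bw_i$. Let $\bx'$ be obtained from $\bx$ by resampling $\bP^\perp\bx$.
For all $i,j$, including $i=j$, the variables $\<\bw_i,\bx\>$ and $\<\bw_j,\bx'\>$ are standard Gaussians with correlation $\<\bv_i,\bv_j\>$. Hence
\[
\E(\Pi f_{\bth})^2=\E[f_{\bth}(\bx)f_{\bth}(\bx')]=\frac1{m^2}\sum_{i,j}a_ia_j\,h(\<\bv_i,\bv_j\>)\,.
\]
Since also $\E[y\,\Pi f_{\bth}]=\E[yf_{\bth}]$, we obtain $\oR(\bth)=\mathscr{E}(\ba,\bv)$.

The functions $h,\hphi$ are smooth in the interior of their domains, where they are integrals against a nondegenerate Gaussian density.
So \eqref{eq:MF} has a unique maximal solution with all $\|\bv_i^{\mf}\|<1$. Along it,
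$\dot a_i^{\mf}=-m\partial_{a_i}\mathscr{E}$ and $\bg_i=-m\nabla_{\bv_i}\mathscr{E}$. Differentiating \eqref{eq:lift} gives
\[
\dot\rho_i=-\<\bv_i^{\mf},\bg_i\>\rho_i\,,\qquad
\frac{\de\obw_i}{\de t}=\bU\bg_i-\<\bv_i^{\mf},\bg_i\>\obw_i=(\id_d-\obw_i\obw_i^{\sT})\,\bU\bg_i\,.
\]
Thus $\oth$ is a gradient flow of $\oR$. Computing that gradient from \eqref{eq:oR} instead, and using that $\Pi$ is an orthogonal projection
and that $\eps$ is centered and independent of $\bx$, gives the equation in \eqref{eq:oGF}.
The two bounds follow from Lemma \ref{lem:energy}, as $\oR(\oth(0))\le C$.

Finally, Gaussian integration by parts gives $|h'|\le\|\sigma\|_{\Lip}^2$ and $\|\nabla\hphi\|\le\|\sigma\|_{\Lip}\|\varphi\|_{\Lip}$.
On bounded time intervals $\bg_i$ is therefore bounded and $\rho_i$ stays away from zero, so the solution is global.
\end{proof}

The next lemma accounts for all the effects of finite $m$ and $d$.

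\begin{lemma}\label{lem:poinc}
With probability at least $1-4e^{-d}$,
\[
\|\bth(0)-\oth(0)\|_m\le C\eta\,,\qquad
\big\|f_{\oth(t)}-\Pi f_{\oth(t)}\big\|_{L^2}\le C\sqrt{1+t}\;\eta\quad\text{for all }t\ge0\,.
\]
\end{lemma}
\begin{proof}
The matrices $\bW=(\bw_i(0))_{i\le m}$ and $\bZ=(\bz_i)_{i\le m}$ each have independent columns, uniform on the unit sphere of a space
of dimension at least $d-k\ge d/(k+1)$. By {\sf F3} with $u=\sqrt d$, both have operator norm at most $C\sqrt m\,\eta$,
with the stated probability. Since $\|\bw_i(0)-\bz_i\|^2\le2\|\bU^{\sT}\bw_i(0)\|^2$,
\[
\|\bth(0)-\oth(0)\|_m^2\le\frac2m\|\bU^{\sT}\bW\|_F^2\le\frac{2k}m\|\bW\|_{\op}^2\le C\eta^2\,.
\]
Next, apply the Poincar\'e inequality conditionally on $\bU^{\sT}\bx$:
\[
\|f_{\oth}-\Pi f_{\oth}\|_{L^2}^2\le\E\big\|\bP^\perp\nabla_{\bx}f_{\oth}\big\|^2
=\E\Big\|\frac1m\sum_{i=1}^m a_i^{\mf}\rho_i\,\sigma'(\<\obw_i,\bx\>)\,\bz_i\Big\|^2
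\le L^2\|\ba^{\mf}\|_m^2\,\frac{\|\bZ\|_{\op}^2}{m}\,.
\]
The right-hand side is at most $C(1+t)\eta^2$ by Lemma \ref{lem:lift}.
\end{proof}

The effect of finite $n$ is handled by Lemma \ref{lem:chain} again.

\begin{lemma}\label{lem:sample}
With probability at least $1-Ce^{-d}$, for all $\bth$ and all $i\le m$,
\[
\big\|(\hE-\E)[(y-f_{\bth})\,\bb(\bth_i)]\big\|\le C(1+\|\ba\|_m)(1+|a_i|)\sqrt{d/n}\,.
\]
\end{lemma}
\begin{proof}
The first coordinate is covered by the families \eqref{eq:fam}. For the others, let $Y:=\sigma'(\<\bw,\bx\>)\<\bu,\bx\>$.
Write $\eps=\tau(G_1+G_2)$, where $G_1=G{\bf 1}_{|G|\le\kappa}$ and $G_2=G{\bf 1}_{|G|>\kappa}$ for a standard Gaussian $G$ independent of $\bx$.
It suffices to show that $|(\hE-\E)X|\le C\sqrt{d/n}$, uniformly over unit vectors $\bw,\tbw,\bu$, when $X$ is one of
\[
\varphi(\bU^{\sT}\bx)\,Y\,,\qquad\sigma_{\tbw}Y\,,\qquad G_1Y\,,\qquad G_2Y\,.
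\]
The families $Y$, $\varphi Y$, $\sigma_{\tbw}Y$ and $\<\bu,\bx\>^2$ are $C$-regular by \eqref{eq:prod}: changing one factor at a time
bounds each increment by products of at most two linear forms in $\bx$.
The family $G_1Y$ is $C$-regular too. Indeed $\E|G_1|^p\le\kappa^{p-2}$, while the moment bounds behind \eqref{eq:prod}
hold without the factor $\kappa^{p-2}$, and $G_1$ is independent of $\bx$. Lemma \ref{lem:chain} applies to all these families.

It remains to treat $G_2Y$, which has mean zero. We have
\[
\E e^{G_2^2/4}\le1+\kappa^{-2}\,\E\big[G^2e^{G^2/4}\big]\le e^{3d/n}\,.
\]
By Markov's inequality, $\hE G_2^2\le16d/n$ with probability at least $1-e^{-d}$. Therefore
$|\hE[G_2Y]|^2\le L^2\,\hE G_2^2\;\hE\<\bu,\bx\>^2\le Cd/n$.
\end{proof}

\begin{proof}[Proof of Theorem \ref{thm:mf}]
We work on the events of Lemmas \ref{lem:poinc} and \ref{lem:sample} and of Theorem \ref{thm:gen} with $a_0=L\vee1$.
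In particular $\|\ba\|_\infty\le C(1+t)$ and $\|\ba\|_m\le C\sqrt{1+t}$.
Let $\Delta(t):=\|\bth(t)-\oth(t)\|_m$. Since $\|\sigma_{\bw}-\sigma_{\bw'}\|_{L^2}\le L\|\bw-\bw'\|$, we have
$\|f_{\bth}-f_{\oth}\|_{L^2}\le L(1+\|\ba\|_m)\Delta$. With Lemma \ref{lem:poinc}, this gives
\begin{equation}\label{eq:fun}
\|f_{\bth}-\Pi f_{\oth}\|_{L^2}\le C\sqrt{1+t}\;(\Delta+\eta)\,.
\end{equation}
We also note that, for every $r\in L^2$,
\begin{equation}\label{eq:b}
\begin{split}
\big\|\E[r\,\bb(\bth_i)]\big\|&\le C(1+|a_i|)\,\|r\|_{L^2}\,,\\
\big\|\E\big[r\,(\bb(\bth_i)-\bb(\oth_i))\big]\big\|&\le C(1+|a_i|)\,\|r\|_{L^2}\,\|\bth_i-\oth_i\|\,.
\end{split}
\end{equation}
To see this, test against a unit vector and apply Cauchy--Schwarz. For the second line, change the factors of $\bb$ one at a time,
with $a$ last, and use $\|\<\bw-\bw',\bx\>\<\bu,\bx\>\|_{L^2}\le\sqrt3\,\|\bw-\bw'\|$ for $\|\bu\|\le1$, together with
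$\|\bw\bw^{\sT}-\bw'\bw'^{\sT}\|_{\op}\le2\|\bw-\bw'\|$.

Now subtract \eqref{eq:oGF} from \eqref{eq:GFb}:
\begin{align*}
\frac{\de}{\de t}(\bth_i-\oth_i)={}&(\hE-\E)\big[(y-f_{\bth})\,\bb(\bth_i)\big]
+\E\big[(\Pi f_{\oth}-f_{\bth})\,\bb(\bth_i)\big]\\
&+\E\big[(y-\Pi f_{\oth})\,(\bb(\bth_i)-\bb(\oth_i))\big]\,.
\end{align*}
We bound the three terms in the norm $\|\cdot\|_m$.
The first is at most $C(1+\|\ba\|_m)^2\eta$, by Lemma \ref{lem:sample}.
The second is at most $C(1+\|\ba\|_m)\sqrt{1+t}\,(\Delta+\eta)$, by \eqref{eq:fun} and \eqref{eq:b}.
The third is at most $C(1+\|\ba\|_\infty)\Delta$, by \eqref{eq:b} and $\oR(\oth)\le C$. Hence, for almost every $t$,
\[
\dot\Delta\le C(1+t)(\Delta+\eta)\,.
\]
Since $\Delta(0)\le C\eta$, Gr\"onwall's inequality gives $\Delta(t)\le Ce^{Ct^2}\eta$.

The average over neurons in $\Err(t)$ is at most $2\Delta(t)$, because $\bv_i^{\mf}=\bU^{\sT}\obw_i$. Finally, by \eqref{eq:fun},
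\[
|\cR(\bth)-e_{\rm ts}|=|\cR(\bth)-\oR(\oth)|
\le\frac12\,\|f_{\bth}-\Pi f_{\oth}\|_{L^2}\,\|2y-f_{\bth}-\Pi f_{\oth}\|_{L^2}\le C(1+t)(\Delta+\eta)\,.
\]
This proves \eqref{eq:main}.
\end{proof}

\section{Necessity of the two corrections}\label{app:ex}

The following examples justify the qualifications in Remarks \ref{rem:one} and \ref{rem:two}. They play no part in the proofs above.

\medskip
\noindent{\bf Uncentered targets with diverging $k$.}
Take $k=d$, $\varphi(\bz)=L\|\bz\|$, $\tau=0$, $\ba(0)=0$ and $a_0=1$.
At $t=0$, the difference $\hR-\cR$ is distributed as $L^2(\chi^2_{nd}-nd)/(2n)$.
Thus $L^{-2}\sqrt{n/d}\,(\hR-\cR)$ converges in law to ${\sf N}(0,1/2)$ as $n,d\to\infty$.
For any universal $C_1$, the second bound in \eqref{eq:MU1} fails with probability bounded away from zero.
If moreover $\sigma\equiv L$, then $\dot a_i(0)=L\,\hE y=(1+o(1))L^2\sqrt k$ in probability.
For any universal $C_0$, the first bound then fails when $L$ and $k$ are large.

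\medskip
\noindent{\bf Diverging $m$ and $n$ at fixed $d$.}
Take $k=1$, $\varphi=0$, any $\tau$, $a_i(0)=1$ and $\sigma(s)=\cos s-e^{-1/2}$, so that $h(q)=(\cosh q-1)/e$.
The solution of \eqref{eq:MF} is constant: $a_i^{\mf}=1$ and $\bv_i^{\mf}=0$.
Entrywise powers of a Gram matrix are positive semidefinite, so keeping only the quadratic term of $h$ gives
\[
\E f_{\bth}^2\ge\frac1{2e}\Big\|\frac1m\sum_ia_i\bw_i\bw_i^{\sT}\Big\|_F^2\ge\frac1{2ed}\Big(\frac1m\sum_ia_i\Big)^2.
\]
On the event used in the proof of Theorem \ref{thm:gen}, it follows that
\[
\frac{\de}{\de t}\|\ba\|_m^2=2\,\hE[(y-f_{\bth})f_{\bth}]\le-\frac1{ed}\Big(\frac1m\sum_ia_i\Big)^2+C(1+t)\sqrt{\frac dn}\,.
\]
Suppose that $\Err\le1/2$ on $[0,12d]$. Then $m^{-1}\sum_ia_i\ge1/2$ on this interval, and so
$\|\ba(12d)\|_m^2\le1-3/e+Cd^2\sqrt{d/n}$. This is negative for large $n$, a contradiction.
For $m,n$ large enough we also have $T_{\rm lb}\ge12d$, and hence $\sup_{t\le T_{\rm lb}}\Err(t)>1/2$ with probability at least $1-3e^{-d}$.
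On the other hand, \eqref{eq:MU2} would bound this supremum by $Cd^{-1/2+\delta}$, which is smaller than $1/2$ when $\delta<1/2$ and $d$ is large.

\end{document}
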